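# Continuum Limits of the Regularized Sobolev IPM on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the regularized Sobolev IPM of Le, Nguyen, Hino and Fukumizu measures when its graph is refined. As in their experiments, the graph joins about $M$ points by randomly chosen edges with Euclidean lengths. We place the points uniformly on the $d$-dimensional torus and find a phase transition at mean degree $(\log M)^{d/2}$. Below it, the rescaled distance of order $p$ converges to a Besov IPM of smoothness $2/p$. For $p=2$ the limit is exactly the homogeneous Sobolev IPM of the torus. At the transition, the limit is an explicit equivalent norm that depends on the root. Above it, the distance is asymptotic to a weighted $L^p$ distance between densities, which ignores how far mass has moved. This happens even when the graph metric converges to the Euclidean one. We also determine the leading term of the graph metric throughout these regimes.

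## 1. Introduction

Probability measures on a Euclidean domain are often compared through a graph built on finitely many points. Sobolev transport (Le et al., 2022) and the regularized Sobolev integral probability metric (IPM) of Le et al. (2025) do this at low cost, since both have closed forms. These distances are tested on two random graphs, $\mathbb G_{\rm Log}$ and $\mathbb G_{\rm Sqrt}$. Each has $M$ nodes, and they have $M\log M$ and $M^{3/2}$ randomly chosen edges respectively.

The known comparisons between the regularized Sobolev IPM and other distances depend on the total length of the graph, so they degenerate as $M$ grows. In this work, we ask a consistency question: *if two densities are discretized on these graphs, what does the closed form converge to?*

One would expect more edges to give a better picture of the geometry. This is true for the graph metric (Frieze & Pegden, 2014). For the regularized Sobolev IPM the opposite holds.

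| Mean degree $D$ | Limit of the rescaled distance | Example |
|---|---|---|
| $D\ll(\log M)^{d/2}$ | Besov norm $B^{-2/p}_{p,p}$; the $\dot H^{-1}$ norm if $p=2$ | $\mathbb G_{\rm Log}$, $d\ge3$ |
| $D\sim c(\log M)^{d/2}$ | an equivalent, root-dependent norm | $\mathbb G_{\rm Log}$, $d=2$ |
| $D\ge(\log M)^{d/2+\varepsilon}$ | a weighted $L^p$ norm | $\mathbb G_{\rm Sqrt}$ |

**Contribution.** We establish the following.

- We identify the limits in the table, with exact constants, for every $1\le p<\infty$.
- For $p>1+1/d$, we show that the *unregularized* Sobolev IPM is comparable to an $L^p$ distance on all these graphs. On sparse graphs, it is therefore the regularization that recovers the geometry.
- We give an explicit asymptotic formula for the graph metric. On the torus, this closes the gap in the threshold of Frieze and Pegden and describes the critical window.

**Organization.** §2 sets up the model. §3 states the limit theorems, and §4 relates them to other distances. Earlier work is discussed in §5, and §6 concludes. All proofs are in Appendix A.

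## 2. Preliminaries

Throughout, $d\ge2$, $1\le p<\infty$ and $\varepsilon_0\in(0,1)$ are fixed, and $M\to\infty$. "Whp" means with probability tending to one.

**Graph.** Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $|x|$ be the distance from $x$ to $0$. The node set $V$ consists of the root $z_0=0$ and a Poisson process of intensity $M$ on $\mathbb T$. Each pair $u,v$ is joined independently with probability $q=D/M$, by an edge of length $|u-v|$. Edges meet only at nodes. We assume
$$(1+\varepsilon_0)\log M\le D\le M^{1-\varepsilon_0}.$$

Whp the resulting graph $\mathbb G$ is connected, all its degrees lie between two positive multiples of $D$, and any two nodes are $O(\log M)$ edges apart (Bollobás, 2001; Chung & Lu, 2001). Shortest paths between nodes are almost surely unique. We write $d_{\mathbb G}$ for the graph metric and $\lambda$ for the length measure.

**Measures on the graph.** Fix continuous probability densities $f\ne g$ on $\mathbb T$, and put $h=f-g$. Let $\mu,\nu$ be the probability measures on $V$ with weights proportional to $f(v)$ and $g(v)$. Whp, uniformly in $v$,
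$$M\big(\mu(v)-\nu(v)\big)=h(v)+O(M^{-1/3}).\tag{1}$$

**Regularized Sobolev IPM.** Let $\Lambda(x)$ be the set of points of $\mathbb G$ whose shortest path from $z_0$ passes through $x$. Ties affect only finitely many points. The closed form of Le et al. (2025), which we take as the definition, is
$$\hat{\mathcal S}_p(\mu,\nu)^p=\int_{\mathbb G}\big(1+\lambda(\Lambda(x))\big)^{1-p}\,\big|\mu(\Lambda(x))-\nu(\Lambda(x))\big|^p\,\lambda(dx).\tag{2}$$

**Heat kernel and scales.** Let $P_\theta=e^{\theta\Delta}$ be the heat semigroup on $\mathbb T$, with kernel $k_\theta$, and set $k_\infty=1$. With $\omega_d$ the volume of the unit ball, define
$$L=(d!\,\omega_dD)^{1/d},\qquad H=\log\frac MD,\qquad \sigma=\frac{d+1}{2d},\qquad \bar\ell=\int_{\mathbb T}|x|\,dx .$$
The law of large numbers gives $\lambda(\mathbb G)\sim MD\bar\ell/2$.

## 3. Continuum Limits

### 3.1 Sparse and critical graphs

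**Definition 3.1 (Limit norms).** For $0<T<\infty$, let
$$\mathcal B_{p,T}(h)^p=\int_0^T\!\!\int_{\mathbb T}k_{T-\theta}\,\big[P_\theta(1/k_T)\big]^{1-p}\,\big|P_\theta(h/k_T)\big|^p\,dx\,d\theta .$$
For $T=\infty$, let
$$\mathcal B_{p,\infty}(h)^p=\int_0^\infty\|P_\theta h\|_{L^p}^p\,d\theta .$$

**Theorem 3.2 (Besov limit).** *Suppose that $\sigma\log M/L^2\to T\in(0,\infty]$. Then, in probability,*
$$\frac{\sigma}{L}\,\lambda(\mathbb G)^{p-1}\,\hat{\mathcal S}_p(\mu,\nu)^p\longrightarrow\mathcal B_{p,T}(h)^p .$$

Appendix A.6 contains the proof. The case $T=\infty$ is exactly $D\ll(\log M)^{d/2}$.

### 3.2 Dense graphs

Define a distance profile and a weight profile by
$$\mathsf d_M(y)=\max_{0\le\beta\le1}\Big\{\beta|y|+\frac HL(1-\beta^2)^{\frac{d+1}{2d}}\Big\},\qquad \mathsf b_M(y)=\frac12\Big(\bar\ell+\int_{\mathbb T}\mathsf d_M-\mathsf d_M(y)\Big).$$
The function $\mathsf d_M$ is a nondecreasing, $1$-Lipschitz function of $|y|$. Hence $\mathsf b_M\ge\bar\ell-\sqrt d/4$, which is positive by Jensen's inequality.

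**Theorem 3.3 ($L^p$ limit).** *Suppose that $D\ge(\log M)^{d/2+\varepsilon_0}$. Then, in probability,*
$$\frac{(MD)^{p-1}\,\hat{\mathcal S}_p(\mu,\nu)^p}{\int_{\mathbb T}\mathsf d_M\,\mathsf b_M^{1-p}\,|h|^p}\longrightarrow1 .$$

Appendix A.7 contains the proof.

**Remark 3.4 (Origin of the transition).** The weight in (2) turns sums of $h$ over subtrees into averages. A shortest path has about $H/d$ edges, each of length about $1/L$ near the transition. It therefore fluctuates by $\sqrt H/L$. When this is large, the nodes of a subtree spread according to the heat kernel, and $h$ is smoothed. When it is small, an intermediate node and its depth already reveal where the path will end. Subtrees then concentrate near single points, and no smoothing occurs.

## 4. Properties of the Limits

**Connection to Besov and Sobolev IPMs on the torus.** The quantity $\mathcal B_{p,\infty}$ is the heat-semigroup norm of the Besov space $B^{-2/p}_{p,p}$ on functions of mean zero (Triebel, 1983). For finite $T$, the norm $\mathcal B_{p,T}$ is equivalent to it, because $k_T$ is smooth and positive. For $p=2$, Parseval's identity gives
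$$\sqrt2\,\mathcal B_{2,\infty}(h)=\|h\|_{\dot H^{-1}}=\sup\Big\{\int_{\mathbb T}Fh:\ \|\nabla F\|_{L^2}\le1\Big\}.$$

**The two standard graphs.** In our model, $\mathbb G_{\rm Log}$ has $D=2\log M$ and $\mathbb G_{\rm Sqrt}$ has $D=2\sqrt M$. Substituting these values in §3 gives the following.

**Corollary 4.1.** *The following limits hold in probability.*

1. *On $\mathbb G_{\rm Log}$ with $d\ge3$, Theorem 3.2 applies with $T=\infty$. In particular,*
$$\frac{d+1}{dL}\,\lambda(\mathbb G)\,\hat{\mathcal S}_2(\mu,\nu)^2\to\|f-g\|^2_{\dot H^{-1}} .$$
2. *On $\mathbb G_{\rm Log}$ with $d=2$, Theorem 3.2 applies with $T=3/(16\pi)$.*
3. *On $\mathbb G_{\rm Sqrt}$, for every $d\ge2$,*
$$(MD)^{p-1}\hat{\mathcal S}_p(\mu,\nu)^p\to\int_{\mathbb T}|y|\,\big(\bar\ell-|y|/2\big)^{1-p}\,|f(y)-g(y)|^p\,dy .$$

The first limit does not depend on the root. The third does not become small when $f-g$ oscillates rapidly, so it does not metrize weak convergence.

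**Connection to the original Sobolev IPM.** Let $p'$ be the conjugate of $p$. Let $\mathcal S_p(\mu,\nu)$ be the supremum of $\int F\,d(\mu-\nu)$ over continuous $F$ on $\mathbb G$ that are absolutely continuous on edges, vanish at $z_0$, and satisfy $\int(|F|^{p'}+|F'|^{p'})\,d\lambda\le1$.

**Proposition 4.2 (No smoothing without regularization).** *If $p>1+1/d$, then whp*
$$c\,\|h\|_{L^p}^p\le(MD)^{p-1}\mathcal S_p(\mu,\nu)^p\le C\,\|h\|_{L^p}^p,$$
*where $c,C>0$ depend only on $d,p,\varepsilon_0$.*

Appendix A.8 contains the proof.

**Connection to the graph metric.**

**Theorem 4.3 (Distances).** *Insert an extra node at $y\in\mathbb T$. For all $\alpha,N>0$, uniformly in $y$,*
$$\mathbb P\Big(|d_{\mathbb G}(z_0,y)-\mathsf d_M(y)|>\frac{(\log M)^\alpha}{L}\Big)=O\big((\log M)^{-N}\big).$$

Appendix A.2 contains the proof. Thus $d_{\mathbb G}(z_0,y)\sim\log M/L\to\infty$ when $D\ll(\log M)^d$, and $d_{\mathbb G}(z_0,y)\to|y|$ when $D\gg(\log M)^d$. The graph metric recovers the geometry only in a range where $\hat{\mathcal S}_p$ has already lost it.

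## 5. Related Works

Le et al. (2022) introduce Sobolev transport and the graphs $\mathbb G_{\rm Log}$ and $\mathbb G_{\rm Sqrt}$. Le et al. (2025) introduce (2), and Le et al. (2026) extend it to Orlicz norms. Their comparisons concern one fixed graph. We know of no earlier continuum limit for these distances.

Continuum limits on neighborhood graphs are well developed; see García Trillos & Slepčev (2016). The loss of geometry in Theorem 3.3 resembles the degeneracy of the commute distance found by von Luxburg et al. (2014), although the mechanism differs.

The closest work on the graph itself is by Frieze & Pegden (2014), who work in the cube. They prove that distances are asymptotically Euclidean when $D\gg(\log M)^d$, and that they diverge when $D\ll(\log M)^d/(\log\log M)^{2d}$. Theorem 4.3 gives, on the torus, the leading term on both sides of this gap and inside it.

Our path counts use standard ideas from mean-field first-passage percolation (Janson, 1999; Bhamidi et al., 2011) and from size-biased branching processes (Lyons et al., 1995). Dey & Kim (2026) study a spatial mean-field model with independent random weights. The diffusion behind $\mathcal B_{p,T}$ is Brownian motion conditioned to have the uniform law at time $T$, as in Föllmer (1985). Formula (2) requires more than the law of one path: we need the spatial distribution within subtrees, which is the content of Proposition A.4.

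## 6. Conclusion

The regularized Sobolev IPM is a consistent estimator of a continuum Besov IPM on sparse random graphs, and of a weighted $L^p$ distance on dense ones. The transition occurs at degree $(\log M)^{d/2}$.

Our theorems cover every degree $c(\log M)^a$ or $M^a$ in the assumed range, but not the thin window $(\log M)^{d/2}\ll D\le(\log M)^{d/2+o(1)}$. They assume uniform nodes, independent edges, no boundary and fixed dimension. They therefore make no quantitative prediction for experiments with $d=300$ and $M\le10^4$. Nonuniform nodes and domains with boundary remain open.

## References

- Bhamidi, S., van der Hofstad, R., Hooghiemstra, G. (2011). First passage percolation on the Erdős–Rényi random graph. *Combin. Probab. Comput.* 20.
- Bollobás, B. (2001). *Random Graphs*, 2nd ed. Cambridge University Press.
- Chung, F., Lu, L. (2001). The diameter of sparse random graphs. *Adv. Appl. Math.* 26.
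- Dey, P. S., Kim, D. (2026). Mean-field fluctuations for first-passage percolation with symmetric kernels. arXiv:2611.17234.
- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.
- Frieze, A., Pegden, W. (2014). Traveling in randomly embedded random graphs. arXiv:1411.6596.
- García Trillos, N., Slepčev, D. (2016). Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220.
- Janson, S. (1999). One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combin. Probab. Comput.* 8.
- Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Le, T., Nguyen, T., Phung, D., Nguyen, V. A. (2022). Sobolev transport: a scalable metric for probability measures with graph metrics. *AISTATS*.
- Le, T., Nguyen, T., Hino, H., Fukumizu, K. (2025). Scalable Sobolev IPM for probability measures on a graph. *ICML*.
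- Le, T., Nguyen, T., Hino, H., Fukumizu, K. (2026). Orlicz–Sobolev with Musielak: an efficient regularization approach for graph-based IPM. arXiv:2510.25591.
- Lyons, R., Pemantle, R., Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23.
- Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.
- von Luxburg, U., Radl, A., Hein, M. (2014). Hitting and commute times in large random neighborhood graphs. *JMLR* 15.

## A. Proofs

**Notations.** A *geodesic* is a shortest path from $z_0$. Lengths of paths are now multiplied by $L$, and $\tau_v=L\,d_{\mathbb G}(z_0,v)$. The *step* of an edge $u\to v$ is $L$ times the shortest lift of $v-u$ to $\mathbb R^d$. The steps out of a node have intensity $\kappa=D/L^d=1/(d!\,\omega_d)$ on the cube $[-L/2,L/2]^d$.

Fix $0<\alpha\le\varepsilon_0/(20d)$, and put
$$K=(\log M)^\alpha,\qquad s=K^2 .$$
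Then $s^7=o(L)$ and $H\asymp\log M$. The letters $c,C$ denote positive constants.

We use the Mecke formula (Last & Penrose, 2017). It states that the expected sum of a functional over ordered $j$-tuples of distinct Poisson nodes equals $M^j$ times the integral of its expectation when $j$ nodes are inserted, with independent edges.

### A.1 Counting paths

For $0\le\beta<1$ and a unit vector $e$, put
$$a=(1-\beta^2)^{-\frac{d+1}{2d}},\qquad A=(1-\beta^2)^{-\frac{d-1}{2d}},\qquad \rho(\xi)=a\,(|\xi|-\beta\,\xi\cdot e).$$
We call $\rho(\xi)$ the *cost* of the step $\xi$. For $\beta=0$, cost is length.

The set $\{\rho\le1\}$ is an ellipsoid centered at $\beta Ae$. Its semi-axis along $e$ is $A$, and the others are $A^{-1/(d-1)}$. A volume-preserving diagonal map $\xi\mapsto\zeta$ sends it to the unit ball centered at $\beta e$. In particular $|\xi|\le2A\rho$ and $|\zeta|\le2\rho$, and $\kappa e^{-\rho(\xi)}$ is a probability density.

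Under this density, $\zeta=\rho(\omega+\beta e)$. Here $\rho$ has law Gamma$(d)$, and $\omega$ is an independent point of the sphere with density $1+\beta\,\omega\cdot e$ relative to the uniform law. So
$$\mathbb E\rho=d,\qquad \mathbb E\zeta=(d+1)\beta e .$$

Take i.i.d. steps $\xi_i$ with this density, and let $S_j=\rho_1+\dots+\rho_j$. By the Mecke formula, for any condition $\mathcal A$ on the steps,
$$\mathbb E\,\#\{j\text{-step paths from a given node that satisfy }\mathcal A\}\le\mathbb E[e^{S_j};\mathcal A].\tag{3}$$
Equality holds if $\mathcal A$ confines the steps to the cube. Requiring one more edge, to a prescribed node, multiplies the bound by $q$. For cost at most $t$, the bound equals $t^{dj}/(dj)!$, whose sum over $j$ is at most $e^t$.

We also need a local limit estimate. The characteristic function of $(\rho,\rho\omega)$ is
$$(u,v)\mapsto(1-iu+i\beta\,v\cdot e)\,\big((1-iu)^2+|v|^2\big)^{-(d+1)/2}.$$
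Its modulus is at most $C(1+|u|+|v|)^{-(d-1)/2}$. For $\beta\in[0,1]$ these laws form a compact family, with nondegenerate covariances and uniform exponential moments. The Fourier inversion proof of the local limit theorem for densities is therefore uniform in $\beta$. For large $j$, it gives
$$\textstyle\sum_{i\le j}(\rho_i,\zeta_i)\text{ has density at least }c\,j^{-(d+1)/2}\text{ within distance }\sqrt j\text{ of its mean.}\tag{4}$$

### A.2 Proof for Theorem 4.3

Identify $y$ with its shortest lift, take $e=y/|y|$, and let $\beta$ be the maximizer in the definition of $\mathsf d_M(y)$. Put $j_*=H/d$. Differentiation gives
$$j_*(d+1)\beta A=L|y|,\qquad L\mathsf d_M(y)=\frac Ha+\beta L|y|=AH\Big(1+\frac{\beta^2}d\Big).\tag{5}$$
In particular $A\le C(1+L/H)$, so every step of cost at most $K$ lies in the cube. A path of length $t$ whose steps sum to $Ly$ has cost $H+a(t-L\mathsf d_M(y))$.

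Since $a\ge1$, and since it suffices to treat small $\alpha$, the theorem follows from the next lemma.

**Lemma A.1.** *For every $N$, we have $\mathbb P(a|\tau_y-L\mathsf d_M(y)|>K)=O((\log M)^{-N})$, uniformly in $y$.*

*Proof. Lower bound.* Consider a path to $y$ of length at most $L\mathsf d_M(y)-K/a$. Its steps sum to $Ly'$ for one of $O(H^d)$ lifts $y'$, and $|y'|\ge|y|$. Measured in the direction of $y'$, its cost is at most $H-K$. Apply (3) to all its steps but the last. The expected number of such paths is at most $CH^dq\,e^{H-K}=CH^de^{-K}$.

*Upper bound.* Let $m$ be a power of two of order $(\log M)^{N+d+4}$. Grow a binary tree with $m$ leaves from $z_0$ as follows. Reveal the neighbors of the current node, and choose two new ones whose steps cost at most $\sqrt K$. Grow a second such tree into $y$.

At each node, the number of available choices is Poisson with mean at least $cK$. So the construction fails with probability $O(me^{-cK})$. Each branch costs at most $\sqrt K\log_2m\le K/4$. The unseen nodes are Poisson with intensity at least $M(1-q)^{2m}$, and their edges to the leaves are unrevealed.

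Let $j=\lceil j_*\rceil$. Let $Z$ count the paths from a leaf of the first tree, through $j$ unseen nodes, to a leaf of the second tree, subject to three conditions:

- the first $j$ steps each cost at most $K$, and their total cost lies in $[H,H+1]$;
- the last step costs at most $1$;
- together with the two branches, the steps sum to $Ly$.

If $Z>0$, there is a path to $y$ of cost at most $H+K$, as required.

For each pair of leaves, the conditions place $\sum_{i\le j}(\rho_i,\zeta_i)$ in a set of volume $\omega_d$. By (5), this set lies within $O(K)$ of the mean. The restriction $\rho_i\le K$ removes probability $O(je^{-K/2})$, and $(1-q)^{2mj}\to1$. So (3), (4) and $qe^H=1$ give
$$\mathbb EZ\ge c\,m^2j^{-(d+1)/2}.$$

Pairs of paths with disjoint interiors contribute $(\mathbb EZ)^2$ to $\mathbb EZ^2$. Now fix a path $\pi$, and count the paths $\pi'$ that share an interior node with it. Cut $\pi'$ at its visits to $\pi$. It consists of runs along $\pi$ and of $i$ segments made of new edges.

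The endpoints and numbers of edges of the new segments can be chosen in at most $m^2(j+2)^{3i}$ ways. For $i=1$, the factor $m^2$ improves to $2m$, because $\pi'$ must then share a leaf with $\pi$. Given these choices, the last edge of each new segment has probability $q$. By (3), the new nodes contribute at most $e^{H+2}$ in total. Thus $i=1$ contributes $O(mj^3)$, and all $i\ge2$ together contribute $O(m^2j^6q)=o(1)$.

Hence $\operatorname{Var}Z\le Cmj^3\,\mathbb EZ$. Chebyshev's inequality gives $\mathbb P(Z=0)\le Cj^{3+(d+1)/2}/m$. ∎

Call a node *bad* if $|\tau_v-L\mathsf d_M(v)|>K$. By the Mecke formula, the expected number of bad nodes is $O(M(\log M)^{-N})$ for every $N$. Also, whp $\max_v\tau_v=O(L\log M)$.

### A.3 Cells and their weights

Fix a level $r>0$. For each edge $u\to b$ of the shortest-path tree with $\tau_u\le r<\tau_b$, form the *cell* $Q$ consisting of $b$ and its descendants. Write $b(Q)=b$. These cells form a partition $\mathcal Q_r$ of $\{v:\tau_v>r\}$. Let $\bar F_Q$ denote the average of a function $F$ over $Q$.

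The unscaled length of the parts of edges that geodesics reach through $v$ as their last node is
$$\ell_v=\frac12\sum_{u\sim v}\Big(|u-v|+\frac{\tau_u-\tau_v}{L}\Big).$$
Each summand is nonnegative and bounded. The weight in (2) at the level-$r$ point above $Q$ is
$$\hat w_Q=1+\frac{\tau_{b(Q)}-r}L+\sum_{v\in Q}\ell_v .$$
Integrating (2) by levels and using (1), we get
$$(MD)^{p-1}\hat{\mathcal S}_p^p=\frac1L\int_0^\infty I_r\,dr,\qquad I_r=\frac1M\sum_{Q\in\mathcal Q_r}|Q|\Big(\frac{\hat w_Q}{D|Q|}\Big)^{1-p}\big|\bar h_Q+O(M^{-1/3})\big|^p.\tag{6}$$

**Lemma A.2 (Weights).**

1. *In probability, $M^{-1}\sum_v|\ell_v/D-\mathsf b_M(v)|\to0$.*
2. *Whp, $c\le\hat w_Q/(D|Q|)\le C$ for every cell at every level.*

*Proof.* (1) Replace $\tau$ by $L\mathsf d_M$ in the formula for $\ell_v$. Each summand changes by $o(1)$, except on the $o(MD)$ edges that meet bad nodes. The new sum has mean $D\mathsf b_M(v)+O(1)$ and variance $O(D)$.

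(2) The upper bound follows from the bound on degrees. For the lower bound, choose $\epsilon_M\to0$ so slowly that whp the average in part 1 is at most $\epsilon_M^2$ and at most $\epsilon_MM$ nodes are bad. Cells with at least $\epsilon_MM$ nodes are then handled by part 1. It remains to show that whp $\ell_v\ge cD$ for every $v\ne z_0$ with fewer than $\epsilon_MM$ descendants.

Put $\gamma_u=d_{\mathbb G-v}(z_0,u)+|u-v|$, and let
$$E_t=\{u:\ |\gamma_u-t|\le2\epsilon\ \text{ or }\ |u-v|\le\epsilon\}.$$
Call $v$ *regular* if every $E_t$ contains at most a fraction $\varrho$ of the nodes. This depends only on $\mathbb G-v$ and the position of $v$.

We claim that for each $\varrho>0$ there is an $\epsilon>0$ such that whp all nodes with fewer than $\epsilon_MM$ descendants are regular. For such a node, $\gamma_u=\mathsf d_M(u)+|u-v|+o(1)$ for all but $2\epsilon_MM$ nodes $u$. Up to additive constants, these functions of $u$ belong to the compact family $\varphi(|u|)+|u-v|$, where $v\in\mathbb T$ and $\varphi$ is nondecreasing and $1$-Lipschitz.

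The gradient of such a function can vanish only where $\nabla|u|=-\nabla|u-v|$. This is a null set because $d\ge2$. So all level sets are null. Compactness and weak convergence of the empirical measure of $V$ prove the claim.

Given $\mathbb G-v$, the position of $v$, and $\deg v=j\ge cD$, the neighbors of $v$ form a uniform $j$-subset. If $v$ is regular, the probability that half of them lie in $E_{\gamma_{u_0}}$ for some neighbor $u_0$ is at most $j2^j(2\varrho)^{j/2-1}$. For small $\varrho$, this is at most $M^{-2}$. So whp it happens for no regular node.

Take $u_0$ to be the parent of $v$, so that $\gamma_{u_0}=\tau_v/L$. Let $u$ be a neighbor outside $E_{\gamma_{u_0}}$. If $u$ is not a descendant of $v$, it contributes $(\gamma_u-\gamma_{u_0})/2\ge\epsilon$ to $\ell_v$. If it is a descendant, it contributes at least $|u-v|\ge\epsilon$. Hence $\ell_v\ge\epsilon j/2$. ∎

### A.4 Mixing of the step walk

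In A.4–A.6 we assume the hypothesis of Theorem 3.2. Then $L^2=O(\log M)$, and $D$ is polylogarithmic in $M$. By (5), $L\mathsf d_M=H+O(1)$, so $\mathsf b_M\to\bar\ell/2$ uniformly.

We use steps with $\beta=0$. Fix $\epsilon\in(0,T)$, on which constants may depend. We write $\eta(\theta)$ for a bound of the form $\min\{o(1),Ce^{-c\theta}\}$, where the $o(1)$ is uniform in $\theta\ge\epsilon/2$.

**Lemma A.3 (Mixing).** *Start at $x\in\mathbb T$, move by $\xi_i/L$, and stop at the first $J$ with $S_J>u$. Assume $u\le\log M$ and $\vartheta=\sigma u/L^2\ge\epsilon/2$. Let $X$ be the final position, and let $R=S_J-u$. There is a fixed probability measure $\pi$ on $(0,\infty)$ such that, for every measurable $\Psi$ with $|\Psi|\le1$,*
$$\Big|\mathbb E\Psi(X,R)-\iint k_\vartheta(x'-x)\Psi\,dx'\,d\pi\Big|\le\eta(\vartheta)\iint|\Psi|\,dx'\,d\pi+Ce^{-cs}.$$

*Proof.* The $S_j$ are every $d$-th point of a rate-one Poisson process. The number of its points in $[0,u]$ is uniform modulo $d$ up to an error $O(e^{-cu})$. So the law of $R$ is within $O(e^{-cu})$ of $\pi=\frac1d\sum_{i=1}^d\mathrm{Gamma}(i)$ in total variation. Also $\mathbb P(R>s)\le Ce^{-cs}$.

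Truncate the $\rho_i$ at $s$ and apply Hoeffding's inequality, using $u\ge s^7$. Outside an event of probability $O(e^{-cs})$:

- $\max_{i\le J}\rho_i\le s$;
- $\sum_{i\le J}\rho_i^2=(d+1)u\,(1+O(1/s))$;
- at least $cu$ of these $\rho_i$ exceed $1$.

Condition on such lengths, which determine $R$. The directions are independent and uniform. So the Fourier coefficient of $X-x$ at $n\in\mathbb Z^d$ is $\prod_{i\le J}\phi(2\pi\rho_i|n|/L)$, where $\phi(v)=\mathbb E\cos(v\,\omega\cdot e)$.

We have $\phi(v)=1-v^2/(2d)+O(v^4)$. For bounded $n$ and $\vartheta$, the coefficient is therefore $e^{-4\pi^2|n|^2\vartheta}+o(1)$.

Since $d\ge2$, we also have $|\phi(v)|\le(1+cv^2)^{-1/4}$. So for $n\ne0$ the coefficient is at most
$$(1+c|n|^2/L^2)^{-c\vartheta L^2}\le Ce^{-c'\vartheta}|n|^{-d-1}.$$
Summing the Fourier series shows that the conditional density of $X$ is within $\eta(\vartheta)$ of $k_\vartheta(\cdot-x)$, uniformly. Finally, average over the lengths and replace the law of $R$ by $\pi$. ∎

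### A.5 Averages over cells

Put $\delta=(\log M)^{-2}$, $t_1=\log M-s$ and $t_2=\log M+K$. To a level $r$ we associate the heat time
$$\theta=\sigma(\log M-r)/L^2 .$$

**Proposition A.4 (Cell averages).** *Suppose that $r\ge s$ and $\theta\ge\epsilon$. There is a random mixture $\bar w_r$ of translates of $k_\theta$ with the following property. For continuous $F$ with $|F|\le1$, put $m_r^F=P_\theta(F/\bar w_r)/P_\theta(1/\bar w_r)$. Then*
$$\mathbb E\,\frac1M\sum_{Q\in\mathcal Q_r}|Q|\,\big|\bar F_Q-m_r^F(b(Q))\big|\le C(\eta(\theta)+\delta).\tag{7}$$
*Moreover, if $\theta\in[\epsilon,T)$ is fixed, then $\bar w_r\to k_T$ uniformly, in probability.*

*Proof.* Call a quantity *negligible*, written $\mathrm{neg}$, if it is $O(e^{-cs})$. This property survives multiplication by powers of $e^K$, $D$ and $\log M$. We abbreviate $\eta=\eta(\theta)$.

**Step 1: exposure up to level $r$.** Let $V_r=\{v:\tau_v\le r\}$. Let $\mathcal F$ record $V_r$, all edges meeting it, and their endpoints. Let $B^+$ be the set of neighbors of $V_r$ outside $V_r$. For $b\in B^+$, put
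$$t_b=\min_{u\in V_r,\ u\sim b}\big(\tau_u+L|u-b|\big)>r .$$
Define
$$B=\{b\in B^+:t_b\le r+s\},\qquad W=\sum_{b\in B}e^{-t_b},\qquad e_b=e^{t_2-t_b}.$$
Given $\mathcal F$, the set $U$ of remaining nodes is Poisson with intensity $M(1-q)^{|V_r|}$. The edges within $U\cup B^+$ are still independent.

Let $\mathcal E\in\mathcal F$ be the event that the following three conditions hold.

- (a) $\sum_{b\in B^+}e^{-t_b}\le e^K$.
- (b) $|B^+|+\mathbb E[\,|V_{t_1}|\mid\mathcal F]\le Me^{-s/2}$.
- (c) The conditional expected number of nodes that lie in $V_r$, or have $\tau_v>t_2$, or whose geodesic leaves $V_r$ through $B^+\setminus B$, is at most $\delta^2M$.

By (3), the sum in (a) has mean at most $1$. Also $\mathbb E|B^+|\le De^r$ and $\mathbb E|V_{t_1}|\le e^{t_1}$. The expected number of paths of length at most $t_2$ that overshoot level $r$ by more than $s$ is at most $Ce^{t_2-cs}$. Together with Lemma A.1 and Markov's inequality, this gives $\mathbb P(\mathcal E^c)=O(\delta^2)$.

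Until Step 6, we condition on $\mathcal F$ and work on $\mathcal E$. The symbol $\|\cdot\|$ denotes the conditional $L^2$ norm. Test functions $F$ are bounded by a constant and may depend on $\mathcal F$.

Consider paths of length at most $t\le t_2$ from a given node, with $j$ further nodes in $U$ and $i$ further nodes in $B^+$. Their expected number is at most
$$\binom{i+j}{i}(q|B^+|)^i\,\frac{t^{dj}}{(dj)!}.$$
The factor $q|B^+|$ is negligible. So these bounds sum to at most $2e^t$, and the terms with $i\ge1$ sum to $e^t\cdot\mathrm{neg}$.

For $b\in B$, let $Q_b^*$ be the set of nodes $v$ with $\tau_v\le t_2$ whose geodesic passes from $V_r$ to $b$ and afterwards stays in $U$. By (c) and the preceding count, the number $n_0$ of nodes outside $\bigcup_bQ_b^*$ has mean at most $2\delta^2M$. In particular, $B\neq\emptyset$. Since $|U|$ is Poisson, $\|n_0\|\le C\delta M$. Writing $Y_b(F)=\sum_{v\in Q_b^*}F(v)$, we conclude that
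$$\Big\|\frac1M\sum_{b\in B}Y_b(F)-\int F\Big\|\le C\delta .\tag{8}$$

**Step 2: the first two moments of $Y_b$.** For a position and time $z=(x,t)$, let
$$n(z)=\#\{v\in V:\tau_v+L|v-x|<t\},\qquad\chi(z)=(1-q)^{n(z)}.$$
Given points $x_1,x_2,\dots$, put $x_0=x$, $t^{(i)}=t+L\sum_{l\le i}|x_l-x_{l-1}|$ and $z^{(i)}=(x_i,t^{(i)})$. Define
$$\Phi_F(z)=\sum_{j\ge0}D^j\int_{\mathbb T^j}F(x_j)\,\mathbf 1\{t^{(j)}\le t_2\}\prod_{i=1}^j\chi(z^{(i)})\,dx_1\cdots dx_j .$$
This random function does not depend on $r$, and $|\Phi_F(x,t)|\le Ce^{t_2-t}$. With $z_b=(b,t_b)$, we claim that
$$\mathbb EY_b(F)=\mathbb E\Phi_F(z_b)+e_b\cdot\mathrm{neg},\tag{9}$$
$$\mathbb E\,Y_b(F)Y_{b'}(F)=\mathbb E\,\Phi_F(z_b)\Phi_F(z_{b'})+e_be_{b'}\cdot\mathrm{neg}\qquad(b\ne b'),\tag{10}$$
$$\|Y_b(F)\|^2\le\sum_{j\ge0}D^j\int_{\mathbb T^j}\|\Phi_F(z^{(j)})\|^2\,dx_1\cdots dx_j+e_b^2\cdot\mathrm{neg}.\tag{11}$$
In (11), the sequence $z^{(j)}$ starts from $z_b$.

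The Mecke formula expresses each left side as an integral over a forest planted in $\mathbb G$, with sources in $B$. The forest is one path for (9), two disjoint paths for (10), and a trunk with two possibly empty branches for (11). Each new node has a planted position and time $z$, and independent unplanted edges to the nodes outside $V_r$. We need the probability that the forest lies in the shortest-path tree of the enlarged graph.

A necessary condition is the following event $\mathcal A$: each source has $\tau_b=t_b$ in $\mathbb G$, and no new node has an unplanted edge to a node counted by its $n(z)$.

Call a path a *bypass* if it runs from a new node to another forest node, has length at most $t_2-r$, uses no planted edge, and has its interior in $U\cup B^+$. If $\mathcal A$ holds and there is no bypass, then the forest lies in the shortest-path tree. To see this, suppose that some forest node is reached before its planted time. Take the earliest such node $v$, and let $v'$ be the last forest node before $v$ on its geodesic.

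- If $v'$ does not exist or is a source, the geodesic contradicts $\mathcal A$.
- If $v'$ is new, it is reached at its planted time. The piece from $v'$ to $v$ then cannot be a planted edge, so it is a bypass.

For a forest with $j$ nodes, Step 1 bounds the probability of a bypass by $2j^2qe^{t_2-r}=2j^2De^{K-r}$. Similarly, (a) gives $\mathbb P(\tau_b<t_b)\le2qe^{r+s+K}$, which is negligible because $\theta\ge\epsilon$.

Given $\mathbb G$, the conditions that $\mathcal A$ imposes on different new nodes are independent. The intensity of a new node, the probability of its planted edge, and the probability of its condition have product $D(\chi(z)+O(q|V_r|))$.

All these errors are negligible up to powers of $j$. When summed against $t^{dj}/(dj)!$, those powers cost only powers of $\log M$. This proves (9) and (10).

For (11), integrating the two branches gives $\Phi_F(z^{(j)})^2$ at the end of the trunk. We then discard the trunk factors, which lie in $[0,1]$. The total weight of these forests is at most $e_b^2\sum_j\mathbb Ee^{-S_j}\le2e_b^2$, which gives the stated error and also $\|Y_b(F)\|\le Ce_b$.

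Now $\sum_be_b\le Me^{2K}$ and $\sum_be_b^2\le M^2e^{3K-r}$, so diagonal terms are negligible. Expanding the square in (8) and using (9) and (10), we get
$$\Big\|\frac1M\sum_{b\in B}\Phi_F(z_b)-\int F\Big\|\le C\delta .\tag{12}$$

**Step 3: a common terminal measure.** Define
$$\Psi_F(x',R)=M^{-1}e^{t_1+R}\,\chi(x',t_1+R)\,\Phi_F(x',t_1+R),\qquad \psi(F)=\iint\Psi_F\,dx'\,d\pi .$$
Then $|\Psi_F|\le Ce^K$, and $\psi$ is a random positive measure on $\mathbb T$ that does not depend on $r$.

Let $z=(x,t)$, with $t_b\le t\le t_b+s$ and $L|x-b|\le s$ for some $b\in B$. Split the paths defining $\Phi_F(z)$ at their first step beyond time $t_1$.

- Paths that end earlier contribute $O(Me^{-t}e^{-s})$.
- Each factor $\chi$ before that step is at least $1-q|V_{t_1}|$, and the expected number of such steps is $O(\log M)$.
- A step of the walk leaves the cube with probability $O(e^{-cL})$.

Therefore $\Phi_F(z)=Me^{-t}\big(\mathbb E\Psi_F(X,R)+O(\mathcal R)\big)$, where the expectation is only over the walk in Lemma A.3. Here $\mathcal R\ge0$ does not depend on $z$ or $F$, and $\|\mathcal R\|$ is negligible by (b).

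Apply Lemma A.3, and put $k_b=k_\theta(\cdot-b)$. The value $\Psi_F(x',R)$ involves $F$ only within distance $(s+K)/L$ of $x'$. The space and time derivatives of $k_\theta$ are $O(e^{-c\theta})$. So we may move the heat kernel onto $F$, and obtain
$$\Phi_F(z)=Me^{-t}\big[\psi(k_bF)+O(\eta\,\psi(1))+O(\mathcal R)\big].\tag{13}$$

**Step 4: identifying $\psi$.** Put $\bar w_r=W^{-1}\sum_{b\in B}e^{-t_b}k_b$. It lies between two positive constants. Sum (13) over the points $z_b$ and compare with (12):
$$\Big\|W\psi(\bar w_rF)-\int F\Big\|\le C\delta+C\eta\,\|W\psi(1)\| .$$
Take $F=1$. The left side is at least $c\|W\psi(1)\|-1$, and $\eta=o(1)$. Hence
$$\|W\psi(1)\|\le C,\qquad\Big\|W\psi(\bar w_rF)-\int F\Big\|\le C(\eta+\delta).\tag{14}$$

**Step 5: a single cell.** Let $F_b=F-m_r^F(b)$. By the definition of $m_r^F$, the function $F_bk_b/\bar w_r$ has integral zero. So (14) gives $\|W\psi(k_bF_b)\|\le C(\eta+\delta)$. For $z$ as in Step 3, (13) now yields
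$$\|\Phi_{F_b}(z)\|\le CMe^{-t}(\eta+\delta)/W .$$

Insert this in (11) for trunks of length at most $s$, and use $\sum_j\mathbb Ee^{-S_j}\le2$. Longer trunks contribute at most $Ce_b^2\sum_j\mathbb E[e^{-S_j};S_j>s]\le Ce_b^2e^{-s}$. Thus
$$\|Y_b(F_b)\|\le CM\,\frac{e^{-t_b}}W\,(\eta+\delta)+e_b\cdot\mathrm{neg}.$$
The sum over $b\in B$ is at most $CM(\eta+\delta)$.

Each nonempty $Q_b^*$ is contained in the cell rooted at $b$, and only $n_0$ nodes are omitted. Off $\mathcal E$, set $\bar w_r=1$ and bound the sum in (7) by $2|V|$. This proves (7).

**Step 6: identifying $\bar w_r$.** First take $r=s$, and write $W_s$ for the corresponding $W$. All points of $B$ then lie within $2s/L$ of the root, so $\bar w_s\to k_T$ uniformly. By (14), $W_s\psi$ converges weakly in probability to $dx/k_T$.

Now fix $\theta\in[\epsilon,T)$. The functions $\bar w_r$ lie in a fixed compact set of positive continuous functions. For each continuous $F$, (14) gives $\psi(\bar w_rF)/\psi(\bar w_r)\to\int F$. Since $\psi$ is the same measure at both levels,
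$$\frac{\int F\,\bar w_r/k_T}{\int\bar w_r/k_T}\to\int F\qquad\text{in probability.}$$
By compactness, $\bar w_r/k_T$ is asymptotically constant. Both functions are probability densities, so the constant is $1$. ∎

### A.6 Proof for Theorem 3.2

Fix $\theta\in(0,T)$ and the corresponding level $r$. Put
$$m^F=\frac{P_\theta(F/k_T)}{P_\theta(1/k_T)},\qquad \nu_r=\frac1M\sum_{Q\in\mathcal Q_r}|Q|\,\delta_{b(Q)} .$$
By Proposition A.4, (7) holds in probability with $m^F$ in place of $m_r^F$ and with error $o(1)$. Since $|V_r|=o(M)$, summing over cells gives
$$\int m^F\,d\nu_r\to\int F=\int m^F\,k_{T-\theta}\,P_\theta(1/k_T)\,dx .$$
The functions $m^F$ are dense in $C(\mathbb T)$, because the range of $P_\theta$ contains all trigonometric polynomials. Hence $\nu_r$ converges weakly in probability to $k_{T-\theta}P_\theta(1/k_T)\,dx$.

By Lemma A.2, we may replace $\hat w_Q/(D|Q|)$ by $\bar\ell/2$ in (6). Taking $F$ proportional to $h$, we get, in probability,
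$$I_r\to(\bar\ell/2)^{1-p}\int_{\mathbb T}|m^h|^p\,k_{T-\theta}\,P_\theta(1/k_T)\,dx .\tag{15}$$

Whp, $I_r$ is bounded uniformly in $r$. So (15) may be integrated in $\theta$ over compact subintervals of $(0,T)$. We now bound the remaining parts of $\int I_r\,d\theta$.

*The range $\theta<\epsilon$, including negative values.* Its contribution is at most
$$\frac{C}{L^2M}\sum_v\Big(\tau_v-\log M+\frac{\epsilon L^2}\sigma\Big)_+\le C\epsilon+o(1).$$
This uses $\tau_v\le t_2$ for nodes that are not bad, and the bounds at the end of A.2 for bad nodes.

*The range $\theta>T-\epsilon$, when $T<\infty$.* It has length $\epsilon+o(1)$, and so contributes at most $C\epsilon+o(1)$.

*The range $\theta>\Theta$, when $T=\infty$.* Both $k_\theta$ and $\bar w_r$ equal $1+O(e^{-c\theta})$, and $\int h=0$. So $|m_r^h|\le Ce^{-c\theta}$. Whp,
$$I_r\le\frac CM\sum_Q|Q|\,|\bar h_Q|+O(M^{-1/3})\qquad\text{for all }r .$$
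By (7), the right side has mean at most $C(e^{-c\theta}+\delta)$ when $r\ge s$. Its integral over this range therefore has mean at most $Ce^{-c\Theta}+C\delta\log M$. The levels $r<s$ contribute $O(s/L^2)=o(1)$.

Let $\epsilon\to0$ and $\Theta\to\infty$. Since $|dr|=(L^2/\sigma)\,d\theta$ and $\lambda(\mathbb G)\sim MD\bar\ell/2$, the theorem follows from (6) and (15). ∎

### A.7 Proof for Theorem 3.3

The hypothesis now gives $K^2\sqrt H=o(L)$. Insert a node at a fixed point $y\ne0$ of the open cube $(-\frac12,\frac12)^d$, and choose $\beta$ as in (5). By Lemma A.1, whp $a(\tau_y-L\mathsf d_M(y))\le K$. We describe the geodesic to $y$ on this event.

*Its steps sum to $Ly$.* Every other lift has $|y'|\ge|y|+c_y$ for some $c_y>0$. By (5), $a\beta L\ge A\beta L\ge c_yL^2/H\ge K^2$. A path to such a lift would have cost at most $H+K-c_yK^2$ in its own direction. By (3), the expected number of these paths is $O(H^de^{K-c_yK^2})=o(1)$.

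*It is nearly straight.* Remove the last step, leaving $j$ steps of total cost at most $H+K$. By (3), each of the following has probability $o(1)$.

- The total cost is below $H-K$. The expected count is at most $e^{-K}$.
- We have $j>2H$. The expected count is at most $q\sum_{j>2H}(H+K)^{dj}/(dj)!$.
- We have $j\le2H$, and some partial sum of the $(\rho_i,\zeta_i)$ differs from its mean by more than $K\sqrt H$. By Bernstein's inequality, the expected count is $O(H^2e^{K-cK^2})$.

So whp $j=j_*+O(K\sqrt H)$. We also have $AK\sqrt H/L=o(1)$. By (5), the lifted position of the $i$-th node of the geodesic is therefore
$$\tilde x_i=\frac i{j_*}\,y+o(1),$$
uniformly in $i$, including the last node. For fixed small $\epsilon>0$, the first $\epsilon j_*$ edges have length at most $2A(\epsilon H+K\sqrt H)\le3\epsilon L\mathsf d_M(y)$.

Give each cell $Q$ the label $y_Q=j_*\tilde x/i\bmod\mathbb Z^d$. Here $i$ is the number of edges in the geodesic to $b(Q)$, and $\tilde x$ is its lifted endpoint. We have shown that whp every cell containing $y$ at a level $r\ge3\epsilon L\mathsf d_M(y)$ has label $y+o(1)$. By the Mecke formula, the same holds for all but $o(M)$ nodes.

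Put $\mathsf d^*=\max\mathsf d_M$. On the pairs $(v,r)$ with $0<r<\tau_v$, let $\mathfrak m$ be counting measure times Lebesgue measure, divided by $ML\mathsf d^*$. By the bounds at the end of A.2, its total mass is bounded whp, and any set of $o(M)$ nodes carries mass $o(1)$. Let $Q$ denote the level-$r$ cell of $v$. Since $\epsilon$ is arbitrary,
$$\int|v-y_Q|\,d\mathfrak m\to0\qquad\text{in probability.}$$

The function $h$ is uniformly continuous, and the $\mathsf b_M$ are uniformly Lipschitz. Together with Lemma A.2(1), this shows that
$$\bar h_Q-h(v)\to0\qquad\text{and}\qquad\frac{\hat w_Q}{D|Q|}-\mathsf b_M(v)\to0\qquad\text{in }L^1(\mathfrak m).$$
By Lemma A.2(2), the integrand in (6) is a Lipschitz function of these two cell quantities. Hence
$$(MD)^{p-1}\hat{\mathcal S}_p^p=\frac1M\sum_v\frac{\tau_v}L\,\mathsf b_M(v)^{1-p}|h(v)|^p+o(\mathsf d^*)=\int_{\mathbb T}\mathsf d_M\mathsf b_M^{1-p}|h|^p+o(\mathsf d^*).$$
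Finally, $\mathsf d_M(y)\ge\max(H/L,|y|)\ge c|y|\mathsf d^*$, and $h\ne0$. So the last integral is at least a constant times $\mathsf d^*$. ∎

### A.8 Proof for Proposition 4.2

Lengths are unscaled in this proof.

*Upper bound.* A node of degree $j\ge cD$ has half of its neighbors within distance $\epsilon$ with probability at most $2^j(C\epsilon^d)^{j/2}$. For small $\epsilon$, this is at most $M^{-2}$. So whp the edges at every node have total length at least $cD$.

If an edge $e$ has length $w_e\le\sqrt d/2$ and endpoint $v$, then
$$w_e|F(v)|^{p'}\le C\int_e\big(|F|^{p'}+|F'|^{p'}\big)\,d\lambda .$$
Summing over edges, every admissible $F$ satisfies $\sum_v|F(v)|^{p'}\le C/D$. Hölder's inequality and (1) give $\mathcal S_p\le C(MD)^{-1/p'}\|h\|_{L^p}$.

*Lower bound.* Put $F(v)=|h(v)|^{p-1}\operatorname{sgn}h(v)$ for $v\ne z_0$, put $F(z_0)=0$, and extend $F$ linearly along edges. Then $\int F\,d(\mu-\nu)\to\|h\|_{L^p}^p$, and
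$$\int\big(|F|^{p'}+|F'|^{p'}\big)\,d\lambda\le C\sum_v|h(v)|^p\sum_{u\sim v}|u-v|^{1-p'} .$$
The kernel $|x|^{1-p'}$ is integrable on $\mathbb T$ because $p>1+1/d$. Truncating it and applying Chebyshev's inequality shows that the right side is whp at most $CMD\|h\|_{L^p}^p$. Normalizing $F$ gives $\mathcal S_p\ge c(MD)^{-1/p'}\|h\|_{L^p}$. ∎
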